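# On the Modeling Power of Coupling Constraints in Linear Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact penalization removes the coupling constraints of a linear bilevel problem and keeps its optimal solutions, but it changes the feasible set. We determine when, and at what cost, the feasible set can be kept up to projection. This is possible if and only if the set is connected. Polynomial size always suffices if and only if PSPACE ⊆ P/poly, and polynomial time always suffices if and only if P = PSPACE. Thus, although both problem classes are NP-complete, models with coupling constraints can be superpolynomially smaller than all models without them, unless the polynomial hierarchy collapses. This already happens for simple polygonal arcs in three dimensions. If the projection has to be one-to-one, the existence of a reformulation is undecidable and its size has no computable bound.

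*Keywords:* Bilevel optimization, Coupling constraints, Extended formulations

## 1. Introduction

We study optimistic linear bilevel problems

$$
\min_{x\in X,\,y}\ c^\top x+d^\top y\quad\text{s.t.}\quad Ax+By\ge a,\quad y\in S(x), \tag{1}
$$

in which $S(x)$ collects the minimizers of the follower's problem

$$
\min_y\ f^\top y\quad\text{s.t.}\quad Cx+Dy\ge b. \tag{2}
$$

The variables are continuous, $X$ is a polyhedron, and all data are rational. The inequalities $Ax+By\ge a$ are the coupling constraints. We write $G$ for the feasible set of (1).

A *formulation* of a set $F\subseteq\mathbb R^k$ consists of the data defining $G$ and a choice of $k$ variables, from either level, such that $F$ is the projection of $G$ onto these variables. Its *size* is its bit-encoding length. It is *coupling-free* if it has no coupling constraints. A formulation of $F$ can replace $F$ under every upper-level objective function. Throughout, $F$ is nonempty.

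### 1.1. Representable Sets

Basu et al. (2021) show that the sets having a formulation are the finite unions of rational polyhedra. Without coupling constraints, $G$ is connected (Benson 1989), and so are its projections.

Coupling constraints are also useful for describing connected sets. For example, let $X=[-1,1]^2$ and let the follower minimize $y$ subject to $y\ge\pm x_1$ and $y\ge\pm x_2$. With the coupling constraint $y\ge1$, the feasible leader's decisions form the boundary of the square. Benson's theorem does not tell whether the coupling constraint is needed for such a set, or how much it saves.

### 1.2. Complexity

The decision version of (1) is NP-complete with and without coupling constraints (Hansen et al. 1992; Buchheim 2023). This led Henke et al. (2025a) to ask whether these constraints really add modeling power. They give a negative answer on the level of optimal solutions by means of an exact penalty. The penalized problem has to be bounded for this to work (Sugishita and Carvalho 2025). The penalty parameter can be computed in polynomial time (Lefebvre and Schmidt 2024; Sugishita and Carvalho 2025), and the pessimistic case is treated in Henke et al. (2025b).

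In the other direction, Sugishita and Carvalho (2026) prove that no polynomial-time transformation removes coupling constraints and preserves feasibility unless P = NP. This obstruction comes from the difficulty of deciding feasibility. It says nothing about the *existence* of small coupling-free formulations. We are not aware of any earlier superpolynomial size separation, conditional or not, on sets that both classes can represent.

### 1.3. Research Question

We ask what it costs to remove coupling constraints if the modeled set has to stay the same. The answer has three parts.

1. Removal is possible exactly for connected sets, and exponential size suffices (Theorem 3.1(a)).
2. Polynomial size always suffices exactly if PSPACE ⊆ P/poly, i.e., if every language decidable in polynomial space has polynomial-size Boolean circuits. Polynomial time always suffices exactly if P = PSPACE (Theorem 3.1(b) and (c)).
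3. If feasible points have to correspond one-to-one, no computable function bounds the cost (Theorem 4.1).

The second part is the main result. It shows that the gap between these two NP-complete models is governed by PSPACE. Since it is an equivalence, the complexity assumption needed for the separation cannot be weakened.

## 2. Lists and Tours of Polyhedra

In this section, we describe both types of formulations combinatorially. With coupling constraints, the polyhedral pieces of a set may be enumerated in any order. Without them, consecutive pieces have to meet.

A *list* is a Boolean circuit with $\ell\ge1$ inputs that maps each $i\in\{0,\dots,2^\ell-1\}$ to a system of linear inequalities with integer coefficients. The numbers of rows, columns, and bits per coefficient do not depend on $i$. Let $\pi$ be the projection onto the first $k$ variables, and let $P_i$ be the image under $\pi$ of the solution set of the $i$th system. The circuit is a list *for* $F$ if $F=\bigcup_iP_i$. It is a *tour* if, in addition,

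$$
P_i\cap P_{i+1}\ne\emptyset\qquad\text{for all } 0\le i<2^\ell-1 .
$$

Members may be repeated, so any sequence can be padded to length $2^\ell$. The size of a list is the encoding length of the circuit.

We use three standard facts. Linear programs can be solved in polynomial time. Explicit polynomials bound the encoding length of their finite optimal values and of some point in each nonempty rational polyhedron (Schrijver 1986). Finally, a polynomial-time algorithm with part of its input fixed can be converted into a circuit in polynomial time.

**Lemma 2.1.** *Given a formulation of $F$, a list for $F$ can be computed in polynomial time. Given a coupling-free formulation of $F$, a tour for $F$ can be computed in polynomial time.*

*Proof.* Let (2) have $m\ge1$ rows. Call $J\subseteq\{1,\dots,m\}$ *admissible* if it is the support of some $\mu\ge0$ with $D^\top\mu=f$. This can be tested by linear programming. For admissible $J$, let $G_J$ be the set of all $(x,y)$ that satisfy the linear constraints of both levels, with equality in the rows $J$ of (2). For all other $J$, let $G_J=\emptyset$. Complementary slackness gives $G=\bigcup_JG_J$, which proves the first claim.

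Now let the formulation be coupling-free, and let $X_J$ be the projection of $G_J$ onto the $x$-space. If $x\in X_J$, then a dual feasible $\mu$ with support $J$ is dual optimal at $x$. Every $y\in S(x)$ is then tight in the rows $J$. Hence,

$$
G_J=\{(x,y): x\in X_J,\ y\in S(x)\}. \tag{3}
$$

In particular, sets $G_J$ have a common point if and only if the corresponding sets $X_J$ do.

Since $G\neq\emptyset$, the dual of (2) is feasible. Therefore,

$$
\bar X:=\bigcup_JX_J=\{x\in X: Cx+Dy\ge b\text{ for some }y\}
$$

is convex. For rational $x\in\bar X$, let $J(x)$ be the support of the dual optimal solution returned by a fixed polynomial-time algorithm. Then $x\in X_{J(x)}$.

Compute a point $x^0\in\bar X$. For $J$ with $G_J\ne\emptyset$, compute $x^J\in X_J$ and set $x(\tau)=x^0+\tau(x^J-x^0)$. For each $I$, the set $\{\tau\in[0,1]:x(\tau)\in X_I\}$ is empty or a closed interval. Its endpoints are optimal values of linear programs of polynomial size. Their denominators are thus at most $2^R$, where $R$ is an explicit polynomial in the size of the formulation. Two disjoint intervals of this kind have distance at least $4^{-R}$.

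Let $N=2\cdot4^R$ and $I_j=J(x(j/N))$. The intervals of $I_j$ and $I_{j+1}$ have distance at most $1/N$, so they intersect. Moreover, $x^J\in X_{I_N}\cap X_J$. By (3), consecutive entries of the block

$$
I_0,\ I_1,\ \dots,\ I_N,\ J,\ I_N,\ \dots,\ I_1,\ I_0
$$

index intersecting pieces of $G$. If $G_J=\emptyset$, we use $2N+3$ copies of $J(x^0)$ instead. All blocks start and end with $J(x^0)$, and each entry of their concatenation can be computed from its position in polynomial time. This yields the tour. ∎

For the converse constructions, we let the follower evaluate a *ReLU network*. Such a network has an input $x$, gates

$$
g_j=\max\{0,\alpha_j(x,g_1,\dots,g_{j-1})\}
$$

with rational affine functions $\alpha_j$, and outputs that are affine in $(x,g)$. Networks can form minima, maxima, and absolute values. They simulate Boolean circuits by using $\min$, $\max$, and $u\mapsto1-u$, and this simulation maps inputs from $[0,1]$ to outputs in $[0,1]$.

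The next lemma is a version of the usual weighting of lexicographic objectives; see Sugishita and Carvalho (2025).

**Lemma 2.2.** *Let $L\ge1$ bound the absolute values of the coefficients of $g$ in all $\alpha_j$, and let $\theta=1/(2L+2)$. For every $x$, the vector of gate values is the unique optimal solution to*

$$
\min_g\ \sum_j\theta^jg_j\quad\text{s.t.}\quad g_j\ge0,\quad g_j\ge\alpha_j(x,g_1,\dots,g_{j-1})\quad\text{for all }j. \tag{4}
$$

*Proof.* Feasible points correspond bijectively to the nonnegative vectors of slacks $g_j-\max\{0,\alpha_j\}$. Decrease the $j$th slack by $\eta>0$ and keep the others. Then $g_j$ decreases by $\eta$ and, by induction, $g_{j+i}$ changes by at most $L(1+L)^{i-1}\eta$. The objective decreases by at least

$$
\theta^j\eta\Big(1-\sum_{i\ge1}L(1+L)^{i-1}\theta^i\Big)=\frac{\theta^j\eta}{1+L}>0 .
$$

Setting the slacks to zero one at a time proves the claim. ∎

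We also need a normal form for lists. Treat the right-hand sides as coefficients of a variable fixed to one. In two's complement, each coefficient is a fixed linear combination of output bits of the circuit. Replace each product of such a bit with a variable $w_p$ by a new variable $v$. We require $v=0$ if the bit is zero and $v-w_p=0$ if it is one. In polynomial time, we thus obtain a polyhedron $U$, an integer matrix $E$, and a Boolean circuit $\beta$ with

$$
P_i=\pi(W_i),\qquad W_i=\{w\in U:(Ew)_j=0\text{ whenever }\beta_j(i)=1\}. \tag{5}
$$

Let $\tilde\beta$ be the network simulating $\beta$.

**Lemma 2.3.** *Given a list for $F$, a formulation of $F$ with one coupling constraint can be computed in polynomial time. If $F$ is connected, then so is the feasible set $G$ of this formulation.*

*Proof.* Let $\operatorname{viol}(w)$ be the sum of the violations of the inequalities defining $U$. For $v=(u,w)$ with $u\in\mathbb R^\ell$, define

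$$
\delta(z,v)=\sum_j|\min\{u_j,1-u_j\}|+\operatorname{viol}(w)+\|\pi w-z\|_1+\sum_j\min\{|\tilde\beta_j(u)|,|(Ew)_j|\}.
$$

This function is nonnegative. It vanishes if and only if $u$ is the binary expansion of an index $i$, $w\in W_i$, and $z=\pi w$.

The leader chooses $(z,v,v')$. The follower evaluates $\min\{\delta(z,v),\delta(z,v')\}$ by Lemma 2.2, and the coupling constraint bounds this value by zero from above. The projection onto $z$ is $F$.

Let $V_i$ be the polyhedron of all $(z,v,v')$ such that $\delta(z,v)=0$ and $v$ has index $i$. Define $V_i'$ in the same way with $v'$ in place of $v$. Then $G$ is the graph of a continuous function on $\bigcup_i(V_i\cup V_i')$, and $V_i$ meets $V'_j$ if and only if $P_i$ meets $P_j$. A finite union of nonempty polyhedra is connected exactly if their intersection graph is connected. Since $V_i$ meets $V_i'$ whenever $P_i\neq\emptyset$, the second claim follows. ∎

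**Theorem 2.4.** *Given a tour for $F$, a coupling-free formulation of $F$ with two upper-level variables can be computed in polynomial time.*

In the proof, the leader chooses a position on the tour. The follower has two copies of the system (5), one for even and one for odd indices. A copy changes its index only while its equations are relaxed, and during this time the other copy keeps the point in $F$. Because consecutive members meet, the two copies can always be satisfied together. As in Lemma 2.1 of Henke et al. (2025a), constraints that can always be satisfied may be given to the follower.

*Proof.* Let $T=2^\ell$ and $\psi(s)=\min\{1,\max\{0,3-4|s|\}\}$. Thus, $\psi(s)=1$ for $|s|\le1/2$ and $\psi(s)=0$ for $|s|\ge3/4$. For $r\in\{0,1\}$ and $\tau\in[0,T-1]$, let

$$
\sigma^r(\tau)=\sum_{0\le i<T,\ i\equiv r\ (\mathrm{mod}\ 2)}\psi(\tau-i)\,\beta(i).
$$

At most one term of this sum is nonzero.

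*Step 1: A polynomial-size network computes $\sigma^r$.* Start with $s=|\tau-r|$ and apply $s\mapsto|s-2^j|$ for $j=\ell-1,\dots,1$. This preserves the distance to $2\mathbb Z$ and ends with $s\in[0,2]$. Hence, $\Delta=1-|s-1|$ is the distance from $\tau$ to $r+2\mathbb Z$.

Next, start with $s=(\tau-r+1)/2$. For $j=\ell-2,\dots,0$, set

$$
u_j=\min\{1,\max\{0,8(s-2^j)\}\}
$$

and replace $s$ with $s-2^ju_j$. If $\Delta<3/4$, there is an index $i=2q+r$ with $|\tau-i|<3/4$, and the initial value of $s$ lies in $(q+1/8,q+7/8)$. In this case, $u$ is the binary expansion of $q$, so $(u,r)$ is that of $i$. If $\Delta\ge3/4$, then $\psi(\Delta)=0$. Since $\tilde\beta(u,r)\ge 0$, both cases give

$$
\sigma_j^r(\tau)=\min\{\psi(\Delta),\tilde\beta_j(u,r)\}.
$$

By multiplying all constant terms with a new input $\lambda>0$, we obtain a network with input $(t,\lambda)$ and outputs

$$
s^r=\lambda\big(e-\sigma^r(t/\lambda)\big),\qquad r\in\{0,1\},
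$$

where $e$ denotes the all-ones vector.

*Step 2: The formulation.* For each $i<T-1$, the system $w\in W_i$, $w'\in W_{i+1}$, $\pi w=\pi w'$ is feasible and has polynomial size. We can therefore compute an integer $M\ge1$ of polynomial encoding length such that each of these systems has a solution with $\|Ew\|_\infty,\|Ew'\|_\infty\le M$.

The leader chooses $(t,\lambda)$ with $\lambda\ge M$ and $0\le t\le(T-1)\lambda$. The follower solves (4) for the network of Step 1, with further variables $z,w^0,w^1$ and further constraints

$$
w^r\in U,\qquad \pi w^r=z,\qquad -s^r\le Ew^r\le s^r,\qquad r\in\{0,1\}. \tag{6}
$$

Here, $s^r$ stands for the affine output expression in $(t,\lambda,g)$. There are no coupling constraints.

*Step 3: The follower's response.* Let $\tau=t/\lambda\in[i,i+1]$ with $i<T-1$, and let $g$ be the vector of gate values. The two vectors $\sigma^r(\tau)$ are $\psi(\tau-i)\beta(i)$ and $\psi(\tau-i-1)\beta(i+1)$. Take $w$ and $w'$ from Step 2, and assign $w$ to the copy $r\equiv i \pmod 2$ and $w'$ to the other one.

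If $\beta_j(i)=1$, then $(Ew)_j=0$ and $s_j^r\ge0$. Otherwise, $s_j^r=\lambda\ge|(Ew)_j|$. The same argument applies to $w'$, so (6) is satisfied. By Lemma 2.2, the follower's optimal solutions are thus exactly the gate values combined with arbitrary solutions to (6).

*Step 4: The projection onto $z$ is $F$.* For a bilevel feasible point, choose an index $i$ with $|\tau-i|\le1/2$, and let $r$ be its parity. Then $\sigma^r(\tau)=\beta(i)$, so $w^r\in W_i$ and $z\in P_i$.

Conversely, let $z=\pi w$ with $w\in W_i$. Choose $\lambda=\max\{M,\|Ew\|_\infty\}$ and $t=i\lambda$. The two vectors $\sigma^r(i)$ are $\beta(i)$ and $0$. Hence, $w^0=w^1=w$ satisfies (6). ∎

**Corollary 2.5.** *The smallest sizes of a formulation of $F$ and of a list for $F$ are polynomially related. The same holds for coupling-free formulations and tours.*

*Remark 2.6.*

(a) Step 1 uses the folding maps familiar from Telgarsky (2016). Digits are also extracted from a single upper-level variable in Sugishita and Carvalho (2025), where inputs with fractional digits are penalized. No penalty is available here, which is the reason for the two copies.

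(b) Convex sets cannot separate the two types of formulations. Given a list for a convex set, replace all empty members with a fixed nonempty one, compute points $z^i\in P_i$, and insert the segment $[z^i,z^{i+1}]$ after $P_i$. The result is a tour of polynomial size.

## 3. The Cost of Removing Coupling Constraints

We can now state the main result. An *arc* is a polygonal curve homeomorphic to $[0,1]$.

**Theorem 3.1.**

*(a) A set has a coupling-free formulation if and only if it is a connected finite union of rational polyhedra. If such a set has a formulation of size $n$, then it has a coupling-free one of size $2^{O(n)}$.*

*(b) The following statements are equivalent.*

1. *There is a polynomial $p$ such that every connected set with a formulation of size $n$ has a coupling-free formulation of size at most $p(n)$.*
2. *Statement 1 holds for connected bilevel feasible sets, i.e., for formulations with $F=G$.*
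3. *Statement 1 holds for arcs in $\mathbb R^3$.*
4. $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.

*(c) There is a polynomial-time algorithm that turns every formulation of a connected set into a coupling-free formulation of that set if and only if $\mathrm P=\mathrm{PSPACE}$. This remains true if the inputs are restricted to $F=G$.*

We start with the upper bounds. A related observation on succinct plans is made in Liberatore (2005).

**Lemma 3.2.** *Let a connected set $F$ have a formulation of size $n$. Then $F$ has a tour of size $2^{O(n)}$. If $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, it has a tour of size polynomial in $n$. If $\mathrm P=\mathrm{PSPACE}$, such a tour can be computed in polynomial time.*

*Proof.* Take the list from Lemma 2.1, which has $T=2^m\le2^n$ members. The intersection graph of its nonempty members is connected, and its nodes and edges can be recognized by linear programming.

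Let the first node be the root and its own parent. The parent $\operatorname{par}(i)$ of any other node $i$ is its first neighbor that is closer to the root. Distances, and hence parents, can be computed in polynomial space (Savitch 1970). Concatenate the blocks

$$
\operatorname{par}^T(i),\ \dots,\ \operatorname{par}(i),\ i,\ \operatorname{par}(i),\ \dots,\ \operatorname{par}^T(i)
$$

for all $i$, using the root in place of $i$ if $P_i=\emptyset$. Each block starts and ends at the root. Thus, consecutive members meet and all nonempty members occur.

The sequence has length $2^{O(n)}$, so a lookup table gives the first claim. Moreover, a given bit of the system at a given position can be computed from the formulation in polynomial space. These bits define a language in PSPACE, which gives the other two claims. ∎

For the lower bounds, we encode computations along an arc. The difficulty is that a tour may run back and forth arbitrarily, so visiting a configuration does not show that the computation reaches it. (For the role of retracing in computable parametrizations of curves, see Gu et al. (2011).)

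We proceed in three steps. First, we construct an arc on which every tour needs at least twice as many steps to support a wrong answer as to support the correct one. Second, we turn this gap into a sound proof system. Third, we use another arc to dispense with the proofs.

**Lemma 3.3.** *Let $\chi$ be the characteristic function of a language in PSPACE. There are arcs $F_n\subset\mathbb R^3$, with lists computable in time polynomial in $n$, such that every tour for $F_n$ with $\ell$ inputs defines certificates with the following properties.*

*(i) A certificate for $q\in\{0,1\}^n$ is a string of length polynomial in $n$ and $\ell$. It claims a bit and has a score in $\{0,\dots,\ell\}$. Its validity, claim, and score can be determined in polynomial time, given $q$ and the tour.*

*(ii) Every $q$ has a certificate, and all certificates for $q$ of minimum score claim $\chi(q)$.*

*Proof. Step 1: A tree.* Fix a deterministic one-tape machine that decides the language in polynomial space. Encode its configurations for inputs of length $n$ as strings $\zeta\in\{0,1\}^s$, with $s$ polynomial in $n$, so that the first bit $\zeta_1$ indicates acceptance.

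Let $\operatorname{next}(\zeta)$ be the successor of $\zeta$. Strings without a successor, including halting configurations, are fixed points. Since a step changes a configuration only locally, the preimages of a string can be listed in polynomial time. If $\zeta^q$ is the initial configuration for $q$ and $H=2^s$, then $\operatorname{next}^H(\zeta^q)$ has first bit $\chi(q)$.

Define two maps $\{1,2,3\}\to\{0,1,2,3\}$ by

$$
p_0:\ 1\mapsto2,\ \ 2\mapsto0,\ \ 3\mapsto0,\qquad\quad p_1:\ 1\mapsto0,\ \ 2\mapsto3,\ \ 3\mapsto1 .
$$

For $\varepsilon\in\{0,1\}$, the edges $\{j,p_\varepsilon(j)\}$ form a path $K_\varepsilon$. The paths $K_0=(1,2,0,3)$ and $K_1=(2,3,1,0)$ have no edge in common.

We build a graph with a root, *terminals* $(q,j)$ for $j\in\{0,1,2,3\}$, and inner nodes $(q,j,\zeta,t)$ for $j\in\{1,2,3\}$ and $t\in\{0,\dots,H\}$. Here, $q$ ranges over $\{0,1\}^n$ and $\zeta$ over $\{0,1\}^s$. Each node other than the root is joined to a parent:

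$$
\begin{aligned}
(q,0)&\to\text{root},\\
(q,j)&\to(q,j,\zeta^q,0)&&\text{for }j\ne0,\\
(q,j,\zeta,t)&\to(q,j,\operatorname{next}(\zeta),t+1)&&\text{for }t<H,\\
(q,j,\zeta,H)&\to(q,p_{\zeta_1}(j)).
\end{aligned}
$$

Following parents, every inner node reaches a terminal, and the next terminal after $(q,j)$ with $j\ne0$ is $(q,p_{\chi(q)}(j))$. Iterating either $p_0$ or $p_1$ leads to $0$. Hence, every node reaches the root, and the graph is a tree.

The three parent paths starting at $(q,1)$, $(q,2)$, and $(q,3)$ and ending at the next terminal have no inner node in common. Thus, the tree contains a subdivision of $K_{\chi(q)}$ on the four terminals of $q$. No two terminals are adjacent.

*Step 2: An arc.* We walk around the tree, as in the reversible simulation of Lange et al. (2000). A *dart* is an ordered pair $(u,v)$ of adjacent nodes. Its successor is $(v,u')$, where $u'$ follows $u$ in the cyclic lexicographic order of the neighbors of $v$. In a tree, this rule arranges all darts in a single cycle.

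Darts can be recognized, and successors computed, in polynomial time. Indeed, the neighbors of an inner node can be listed. The children of $(q,j')$ are all $(q,j,\zeta,H)$ with $p_{\zeta_1}(j)=j'$, and the children of the root are all $(q,0)$.

Identify each dart with the integer $\omega$ that encodes it, and place it at $\gamma(\omega)=(\omega,\omega^2,\omega^3)$. Join every dart, except for one fixed dart, to its successor by a segment. Let $F_n$ be the union of these segments. They form the required list.

Any four points on the curve $\gamma$ are affinely independent. Consequently, $F_n$ is an arc, and it contains the segment between two of its vertices only if they are consecutive. Let $\varphi$ be the continuous map from $F_n$ to the tree, viewed as a topological space, that sends $\gamma(u,v)$ to $u$ and maps each segment affinely onto the corresponding edge.

*Step 3: Certificates.* Fix a tour $(P_i)$ for $F_n$. An index $i$ *visits* a node $u$ if $u\in\varphi(P_i)$, i.e., if $\gamma(u,v)\in P_i$ for some dart $(u,v)$. Given the dart, this can be checked by linear programming. Since $P_i$ is convex and terminals are not adjacent, no index visits two terminals.

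A certificate for $q$ claiming $\varepsilon$ consists of indices $i<i'$ and two darts. The darts have to show that $i$ visits $(q,j)$ and $i'$ visits $(q,j')$ for an edge $\{j,j'\}$ of $K_\varepsilon$. The score is $\lfloor\log_2(i'-i)\rfloor$. This gives (i). Since every terminal is visited, certificates exist for both claims.

Let $\Lambda\ge1$ be the minimum of $i'-i$ over all certificates for $q$ claiming $\chi(q)$. Consider a certificate with the other claim. Its $j$ and $j'$ are not adjacent in $K_{\chi(q)}$. Let $j,j_1,j_2$ be the first three nodes on the path from $j$ to $j'$ in $K_{\chi(q)}$.

The set $\varphi(P_i\cup\dots\cup P_{i'})$ is connected, so it contains the tree path from $(q,j)$ to $(q,j')$. Some $i_1\in[i,i']$ therefore visits $(q,j_1)$. By the same argument, some $i_2\in[i_1,i']$ visits $(q,j_2)$. Both $(i,i_1)$ and $(i_1,i_2)$ yield certificates claiming $\chi(q)$. Hence,

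$$
i'-i\ge(i_1-i)+(i_2-i_1)\ge2\Lambda .
$$

The score is thus at least $\lfloor\log_2\Lambda\rfloor+1$ and not minimal. This proves (ii). ∎

The factor two lets us replace the exponentially many distances $i'-i$ with polynomially many scores. We can therefore apply the averaging technique of Feigenbaum and Fortnow (1993), which also underlies the downward collapse theorem of Shaltiel and Umans (2006). We give the full argument for our setting.

A circuit $V$ *verifies* a function $h:\{0,1\}^n\to\{0,1\}$ if, for all $x$ and $\varepsilon$,

$$
h(x)=\varepsilon\iff V(x,\varepsilon,\omega)=1\text{ for some string }\omega .
$$

**Lemma 3.4.** *Let $h_n$ be the characteristic function of a language in PSPACE on inputs of length $n$. There are arcs in $\mathbb R^3$ with lists of size polynomial in $n$ such that the following holds. If the $n$th arc has a tour of size $s$, then $h_n$ is verified by a circuit of size polynomial in $n$ and $s$.*

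*Proof.* Let $p$ be the smallest prime larger than $n+1$, so $p\le2n+2$. Let $\hat h:\mathbb F_p^n\to\mathbb F_p$ be the multilinear polynomial that agrees with $h_n$ on $\{0,1\}^n$. It can be evaluated in polynomial space by summing over $\{0,1\}^n$.

Apply Lemma 3.3 to the language of all pairs $(\xi,v)$ with $\hat h(\xi)=v$, encoded with a length that depends only on $n$. Fix a tour of size $s$ with $\ell$ inputs for the resulting arc.

A *report* for $\xi$ consists of one certificate for each of the $p$ pairs $(\xi,v)$. Its score is the sum of their scores. Let $\kappa(\xi)\le p\ell$ be the minimum score of a report. A report of score $\kappa(\xi)$ makes only correct claims and thus determines $\hat h(\xi)$.

Let $R=(n+1)p\ell$ and $N=32R^2(n+1)$. Draw $\rho_1,\dots,\rho_N$ independently and uniformly from $\mathbb F_p^n$. For $x\in\{0,1\}^n$, set

$$
Y(x)=\sum_{\nu=1}^N\ \sum_{j=1}^{n+1}\kappa(x+j\rho_\nu).
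$$

Each point $x+j\rho_\nu$ is uniformly distributed, so the mean $\bar Y$ of $Y(x)$ does not depend on $x$. The $N$ inner sums are independent and lie in $[0,R]$. Hoeffding's inequality gives

$$
\Pr\big[\,|Y(x)-\bar Y|\ge N/8\,\big]\le2\exp\big(-N/(32R^2)\big)<2^{-n}.
$$

We can therefore fix the $\rho_\nu$ so that $|Y(x)-\bar Y|<N/8$ for all $x$. We hardwire these vectors, the tour, and the integer $\lfloor\bar Y+N/8\rfloor$ into $V$.

The string $\omega$ has to contain a report for each of the $N(n+1)$ points $x+j\rho_\nu$. We say that $\nu$ *votes* for $\varepsilon$ if each of its $n+1$ reports affirms exactly one value $v_j$, and the polynomial of degree at most $n$ through the points $(j,v_j)$ takes the value $\varepsilon$ at zero. The circuit accepts if the total score is at most $\lfloor\bar Y+N/8\rfloor$ and more than $N/2$ indices vote for $\varepsilon$.

The polynomial $j\mapsto\hat h(x+j\rho_\nu)$ has degree at most $n$. Thus, $\nu$ votes for $h_n(x)$ if all its reports have minimum score. In particular, reports of minimum score make $V$ accept $(x,h_n(x))$.

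Conversely, the total score of any accepted string is less than $Y(x)+N/4$. Since scores are integers, fewer than $N/4$ of its reports are not minimal. More than $3N/4$ indices then vote for $h_n(x)$, which forces $\varepsilon=h_n(x)$. ∎

**Lemma 3.5.** *Let a circuit $V$ verify $h:\{0,1\}^n\to\{0,1\}$, where $n\ge1$. There is an arc in $\mathbb R^2$ with a list of size polynomial in that of $V$ such that the following holds. If the arc has a tour of size $s$, then $h$ is computed by a circuit of size polynomial in $n$ and $s$.*

*Proof.* Regard the inputs of $h$ as integers. The arc is the graph of the piecewise linear interpolation of $h$ on $[0,2^n-1]$.

Its list is indexed by tuples $(x,\varepsilon,\omega,\varepsilon',\omega')$. If $x<2^n-1$ and $V(x,\varepsilon,\omega)=V(x+1,\varepsilon',\omega')=1$, the corresponding member is the segment from $(x,\varepsilon)$ to $(x+1,\varepsilon')$. Otherwise, it is empty.

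Fix a tour and an input $x$. Call $i$ a *left* index if $P_i$ has a point with $z_1\le x$, and a *right* index if it has a point with $z_1\ge x$. Every index has at least one of these properties, and both can be tested by linear programming.

We hardwire two indices whose members contain the endpoints of the arc. They are a left and a right index for every $x$. Bisection between them finds, in at most $\ell$ steps, a left index $i$ and a right index $i'$ with $|i-i'|\le1$. The set $P_i\cup P_{i'}$ is connected and thus contains a point with $z_1=x$. Linear programming finds this point, and its second coordinate is $h(x)$. ∎

*Proof of Theorem 3.1.* (a) A set with a coupling-free formulation has a tour by Lemma 2.1, so it is a connected finite union of rational polyhedra. Conversely, every such union has a list and hence a formulation by Lemma 2.3. Lemma 3.2 and Theorem 2.4 yield a coupling-free formulation and the size bound.

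(b) Lemma 3.2 and Theorem 2.4 show that 4 implies 1, and 2 is a special case of 1.

To see that 2 implies 3, apply Lemmas 2.1 and 2.3 to a formulation of an arc. The result has polynomial size and a connected feasible set $G$. A coupling-free formulation of $G$ becomes one of the arc when we project further.

Now assume 3 and fix a language in PSPACE. By Lemmas 2.3 and 2.1, every arc in $\mathbb R^3$ with a list of size $s$ has a tour of size polynomial in $s$. Lemma 3.4 then gives verifying circuits of polynomial size. Applying the same fact to the arcs of Lemma 3.5, embedded in $\mathbb R^3$, gives polynomial-size circuits for the language. This is 4.

(c) If P = PSPACE, the algorithm is given by Lemma 3.2 and Theorem 2.4.

Conversely, suppose that there is an algorithm for inputs with $F=G$. By Lemmas 2.3 and 2.1, we can then convert every list for a connected set into a tour in polynomial time.

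We first show P = NP. For a Boolean formula with $n$ variables, consider the list of the sets $\{u\}\times[0,1]^n$ and $[0,1]^n\times\{u\}$, where $u$ ranges over the satisfying assignments. Other assignments give empty members. If the formula is satisfiable, the union is nonempty and connected, because each set of the first type meets each set of the second type.

Run the conversion up to its time bound, compute a point of the first member of the output, and test whether one of its two halves is a satisfying assignment. This succeeds if and only if the formula is satisfiable.

Finally, for a language in PSPACE and an input $q$, compute a tour for the arc of Lemma 3.3. Since P = NP, we can find a certificate for $q$ of minimum score in polynomial time. Its claim is $\chi(q)$. ∎

**Corollary 3.6.** *Unless the polynomial hierarchy collapses, no polynomial bounds the size needed to remove coupling constraints from formulations of arcs in $\mathbb R^3$. If some language in PSPACE requires nondeterministic circuits of size $2^{n^{\Omega(1)}}$ for infinitely many $n$, then there are infinitely many $n$ for which some arc has a formulation of size $n$ but only coupling-free formulations of size $2^{n^{\Omega(1)}}$.*

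*Proof.* The inclusion PSPACE ⊆ P/poly collapses the polynomial hierarchy (Karp and Lipton 1980). The second claim follows from Lemmas 2.1, 2.3, and 3.4, because $V(\cdot,1,\cdot)$ is a nondeterministic circuit for the language. ∎

*Remark 3.7.* If some language in NP ∩ coNP has no polynomial-size circuits, then Lemma 3.5 already gives a superpolynomial separation. The separating sets are then graphs of continuous piecewise linear functions of one variable.

## 4. One-to-One Reformulations

The formulation of Theorem 2.4 represents a point of $F$ many times. Call a formulation *one-to-one* if the projection from its feasible set onto $F$ is injective. For such formulations, the separation needs no complexity assumption.

**Theorem 4.1.** *Given a linear bilevel problem with a compact and connected feasible set $G$, it is undecidable whether $G$ has a one-to-one coupling-free formulation. For the problems that have one, its smallest size is not bounded by any computable function of the size of the problem.*

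We use the following theorem of Novikov; see Section 10 in Volodin et al. (1974) and Chernavsky and Leksine (2006). There is a computable sequence of closed connected combinatorial 6-manifolds, each of which is either piecewise linearly (PL) homeomorphic to the boundary of the 7-simplex or not simply connected, and no algorithm decides which case holds.

The use of this theorem for noncomputable bounds follows Nabutovsky (1995). Contractibility as an obstruction to reformulations also appears in Lee (2026), for linear matrix inequalities.

*Proof.* Take a manifold from the sequence and delete the interior of one 6-simplex. The remaining complex $\Gamma$ is connected. In the first case, it is a PL ball (Rourke and Sanderson 1972, Corollary 3.13). In the second case, it is not simply connected, since the 2-skeleton is unchanged.

Realize $\Gamma$ as a union of faces of the standard simplex with one coordinate per vertex. The leader chooses $z$ in this simplex. The follower evaluates $\min_{\sigma\in\Gamma}\sum_{v\notin\sigma}z_v$ by Lemma 2.2, and one coupling constraint bounds this value by zero from above. Then $G$ is the graph of a rational PL function on $\Gamma$. We claim that $G$ has a one-to-one coupling-free formulation exactly in the first case.

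Suppose that there is such a formulation, with feasible set $G'$. Each piece $G'_J$ is projected injectively onto a bounded set, so it has no recession direction. Hence, $G'$ is compact and homeomorphic to $G$.

By (3), the cover of $G'$ by the polytopes $G'_J$ and the cover of the convex set $\bar X$ by the polytopes $X_J$ have the same nerve. A finite union of polytopes is homotopy equivalent to the nerve of this cover (Björner 1995). Thus, $G'$ is contractible, which excludes the second case.

Conversely, let $\Gamma$ be a PL ball. By the Alexander–Newman theorem, PL homeomorphic complexes are related by finitely many stellar subdivisions, their inverses, and isomorphisms; see Lickorish (1999). Placing all new vertices at barycenters gives a rational PL homeomorphism from a rational simplex $X\subset\mathbb R^6$ onto $\Gamma$, and hence onto $G$.

Each coordinate of this map is a maximum of minima of its affine pieces (Ovchinnikov 2002), so a ReLU network computes the map. Let the leader choose $x\in X$, and let the follower solve (4) with additional variables that equal the outputs. Projecting onto these variables gives a one-to-one coupling-free formulation of $G$. This proves the claim and thus undecidability.

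Finally, the statement that a given coupling-free formulation is a one-to-one formulation of $G$ is a first-order sentence over the reals. It is decidable by Tarski's theorem. A computable size bound would therefore allow us to decide existence by enumeration. ∎

## 5. Discussion

Whether coupling constraints add modeling power depends on what a reformulation has to preserve. Optimal solutions can be preserved at polynomial cost under the assumptions recalled in Section 1.2. A feasible set can be preserved exactly if it is connected. The cost is then, up to a polynomial, the size of a smallest tour, and this is polynomial in general exactly if PSPACE ⊆ P/poly. In particular, an unconditional superpolynomial lower bound would separate P from PSPACE. For one-to-one reformulations, the cost has no computable bound.

Two questions remain open. First, we measure size by encoding length, whereas the theory of extended formulations usually counts inequalities and allows arbitrary real coefficients. Our lower bounds do not cover that measure because Lemma 2.1 uses bounds on denominators. Second, we do not know whether the equivalence in Theorem 3.1(b) already holds for arcs in the plane.
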